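\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{exam}[lemma]{Example}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bh}{\bm{h}}
\newcommand{\be}{\bm{e}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bzero}{\bm{0}}

\begin{document}

\title[Norm-dependent max-characteristic functions]
{Norm-dependent max-characteristic functions in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the components of a random vector in $\R^d$ be distributed as a fixed
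variable $\zeta\ge0$ of mean one, and suppose that its max-characteristic
function depends only on a norm. We ask for which $p>1$ this norm must be a
multiple of $\norm{\bx^p}_D^{1/p}$ for some $D$-norm. A finite $p$th moment of
$\zeta$ is enough. When $\zeta$ has no finite moment of order greater than one,
we prove a lower bound for $p$, as $d\to\infty$, in terms of the moments of
$\zeta$ truncated at $d^r$, for any $r>1$. For every growth rate of the
truncated moments we construct margins that attain the bound, up to factors
arbitrarily close to one in $p-1$ and in $\log d$. In particular, an
$L\log^AL$ condition guarantees $p=1+\{A-o(1)\}\log\log d/\log d$, and the
constant $A$ cannot be increased. For an infinite exchangeable sequence there
may be no $p>1$ at all.
\end{abstract}

\maketitle

\section{Introduction}

Dependence among extremes is described by $D$-norms, and many models in high
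dimension are obtained by inserting such a norm into a function of one
variable. The outer function then restricts the norms that may be inserted.
This paper measures that restriction for max-characteristic functions and
determines how fast it can fade as the dimension grows.

A \emph{generator} is a random vector $\bZ=(Z_1,\dots,Z_d)$ with $Z_i\ge0$ and
$\E(Z_i)=1$ for all $i$. Its \emph{$D$-norm} and its
\emph{max-characteristic function} (max-CF) are
\[
\norm{\bx}_D=\E\Bigl(\max_i x_iZ_i\Bigr),\qquad
\varphi_{\bZ}(\bx)=\E\{\max(1,x_1Z_1,\dots,x_dZ_d)\},\qquad \bx\ge\bzero .
\]
We consider norms on $[0,\infty)^d$ only, and powers of vectors are taken
componentwise. See Falk \cite{falk} for the theory of $D$-norms.

Falk and Stupfler \cite{fs} introduced max-CFs and proved that a nonnegative
integrable vector is determined in distribution by its max-CF. They showed that
$1+\norm{\cdot}_D$ is never a max-CF, and that $\max(1,\norm{\cdot}_D)$ is one
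only for the sup-norm \cite[Proposition 2.13]{fs}. Their closing remark gives
necessary conditions on a homogeneous function $\psi$ for
$\psi(1,\norm{\cdot})$ to be a max-CF. Those conditions involve neither the
norm nor the dimension. We ask how much can be said about the norm once $\psi$
is given.

For a nonconstant max-CF of this form we may rescale, so that the unit vectors
$\be_i$ have norm one and the underlying vector is a generator. The question
then takes the following form.

\begin{lemma}\label{lem:radial}
Let $N$ be a norm with $N(\be_i)=1$ for all $i$, and let $\bZ$ be a generator.
Then $\varphi_{\bZ}$ is a function of $N$ if and only if
\begin{equation}\label{eq:radial}
\max_i x_iZ_i=_d N(\bx)\,\zeta,\qquad \bx\ge\bzero,
\end{equation}
where $\zeta=Z_1$. In that case $\varphi_{\bZ}=\varphi_\zeta\circ N$, and $N$
is the $D$-norm of $\bZ$.
\end{lemma}

\begin{proof}
If $\varphi_{\bZ}=f\circ N$, evaluation at $t\be_1$ gives $f=\varphi_\zeta$.
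Both sides of \eqref{eq:radial} then have the max-CF
$t\mapsto f\{tN(\bx)\}$, so they agree in distribution by
\cite[Lemma 1.1]{fs}. The converse is clear. The last assertion follows by
taking expectations in \eqref{eq:radial}.
\end{proof}

When \eqref{eq:radial} holds we call $\bZ$ a \emph{radial generator} of $N$
with \emph{margin} $\zeta$. Fixing the outer function amounts to fixing the
distribution of $\zeta$. Throughout, a margin is nonnegative and has mean one.
Define the \emph{exponent} of a $D$-norm $N$ by
\[
p(N)=\sup\bigl\{p\ge1:\ N(\bx)=\norm{\bx^p}_D^{1/p}
\text{ for some $D$-norm }\norm{\cdot}_D\bigr\}.
\]
For instance, $\norm{\cdot}_q$ has exponent $q$ for $1\le q\le\infty$. A
representation with $p>1$ says that the max-stable distribution attached to $N$
is a mixture over a positive $1/p$-stable common factor, as in the models of
Foug\`eres, Nolan and Rootz\'en \cite{fnr}.

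\begin{exam}\label{ex:frechet}
Let $N(\bx)=\norm{\bx^p}_D^{1/p}$ with $p>1$. The max-stable vector with
distribution function $\exp\{-N(1/\bx)^p\}$, divided by $\Gamma(1-1/p)$, is a
radial generator of $N$ with a Fr\'echet margin; compare
\cite[Example 1.4]{fs}.
\end{exam}

The exponent that a margin forces in dimension $d$ is
\[
p_d(\zeta)=\inf\{p(N):\ N\text{ has a radial generator in $\R^d$ with margin }\zeta\}.
\]
It is nonincreasing in $d$, because a component of a radial generator may be
repeated. Taking $p$th moments in \eqref{eq:radial} shows that, for $p>1$,
\begin{equation}\label{eq:moment}
\E(\zeta^p)<\infty\quad\Longrightarrow\quad p_d(\zeta)\ge p\ \text{ for all }d.
\end{equation}
A max-CF requires only a first moment, however. We call $\zeta$
\emph{critical} if $\E(\zeta^p)=\infty$ for all $p>1$, and we put
\[
\eps_\zeta(t)=\max\bigl\{\eps\in[0,1]:\ \E(\zeta^{1+\eps};\,\zeta\le t)\le2\bigr\},
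\qquad t\ge2 .
\]
This function is nonincreasing and at least $\log2/\log t$. It tends to zero
when $\zeta$ is critical.

Our main result is that, in dimension $d$, the moment in \eqref{eq:moment} can
be truncated at about the level $d$. For every critical $\zeta$ and every
$r>1$,
\begin{equation}\label{eq:main}
p_d(\zeta)-1\ge\{1-o(1)\}\,\eps_\zeta(d^r)\qquad\text{as }d\to\infty .
\end{equation}
In the other direction we construct, for every $r>1$, critical margins with
\[
p_d(\zeta)-1\le r\,\eps_\zeta(d^{1/r})\qquad\text{for all large }d,
\]
and $\eps_\zeta$ can be made to follow, to the same accuracy, that of any given
critical margin. The margin has to be constructed, since no such upper bound
holds for all margins. As a special case, if
$\E\{\zeta\log^A(1+\zeta)\}<\infty$ for some $A>0$, then
\begin{equation}\label{eq:llogl}
p_d(\zeta)\ge1+\{A-o(1)\}\frac{\log\log d}{\log d},
\end{equation}
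and this statement is false with any constant larger than $A$.

\begin{rem}
Relation \eqref{eq:radial} says that the survival function of $1/\bZ$ depends
only on $N$. McNeil and Ne\v{s}lehov\'a \cite{mn} characterized such survival
functions for $N=\norm{\cdot}_1$, and Mai and Wang \cite{mw} treated
$N=\norm{\cdot}_q$. For a general $D$-norm they lead to the Archimax copulas of
Charpentier et al.\ \cite{cfgn}; see Herrmann et al.\ \cite{hhms} for related
transformations. In these works the norm is given and outer functions are
sought. We know of no published bound on $p_d(\zeta)$ for critical $\zeta$.

With sums in place of maxima, \eqref{eq:radial} defines the multidimensional
versions of Eaton \cite{eaton}, whose norms embed in $L_0$ by a theorem of
Koldobsky \cite{kold}. The gain from exponent one to a larger exponent is
analogous to Rosenthal's theorem \cite{ros} that a reflexive subspace of $L_1$
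embeds isomorphically in some $L_p$ with $p>1$. Neither result is used below.
\end{rem}

Section \ref{sec:lower} begins with the proof of \eqref{eq:main}. The matching
examples are built in Section \ref{sec:sharp}. In Section \ref{sec:infinite} we
construct a single exchangeable sequence whose initial segments are radial
generators of norms with exponents tending to one.

\section{Bounds for the exponent}\label{sec:lower}

For $\bh\ge\bzero$ and $S\subset\{1,\dots,d\}$ write
$\bh_S=\sum_{i\in S}h_i\be_i$. A function $F$ on $[0,\infty)^d$ is
\emph{alternating} if
\begin{equation}\label{eq:alt}
\sum_{S\subset J}(-1)^{|S|-1}F(\bx+\bh_S)\ge0
\end{equation}
for all $\bx,\bh\ge\bzero$ and all nonempty $J\subset\{1,\dots,d\}$. We refer
to the points $\bx+\bh_S$, $S\subset J$, as the vertices of a box. The sum in
\eqref{eq:alt} is additive when the box is subdivided.

For $z_i,t\ge0$ the function
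$\ind\{\max_ix_iz_i>t\}=1-\prod_i\ind\{x_iz_i\le t\}$ of $\bx$ is alternating.
Hence so is $\E\{\Phi(\max_ix_iZ_i)\}$ whenever it is finite and
$\Phi(y)=\int_0^yR(t)\,dt$ with $R\ge0$. In particular, $D$-norms are
alternating. Conversely, a continuous, $1$-homogeneous, alternating function
that equals one at each $\be_i$ is a $D$-norm; see Ressel \cite{ressel} and
also Molchanov \cite{molch}. The substitution $\bx\mapsto\bx^p$ preserves
alternation, so for every $D$-norm $N$
\[
p(N)=\sup\{p\ge1:\ N^p\text{ is alternating}\}.
\]

The first lemma is a local form of a known composition rule; compare Morillas
\cite{mor} and \cite{cfgn}. We write $\partial_J=\prod_{i\in J}\partial_i$.

\begin{lemma}\label{lem:comp}
Let $F$ be alternating. Let $f$ be of class $C^d$ on an open interval $I$, with
$(-1)^{j-1}f^{(j)}\ge0$ on $I$ for $1\le j\le d$. Then $f\circ F$ satisfies
\eqref{eq:alt} for every box whose vertices are mapped into $I$ by $F$.
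\end{lemma}

\begin{proof}
Let $Q$ be the function on $[0,1]^J$ that is affine in each variable and equals
$F(\bx+\bh_S)$ at the vertex indexed by $S$. It takes values in $I$, and
$(-1)^{|K|-1}\partial_KQ\ge0$ for nonempty $K\subset J$, this quantity being an
average of sums of the form \eqref{eq:alt}. By Fa\`a di Bruno's formula,
\[
\partial_J(f\circ Q)=\sum_{\mathcal P}f^{(|\mathcal P|)}(Q)\prod_{K\in\mathcal P}\partial_KQ,
\]
where $\mathcal P$ runs over the partitions of $J$. Every term has the sign
$(-1)^{|J|-1}$. Integrating over $[0,1]^J$ gives the claim.
\end{proof}

Taking $f(t)=t^\theta$ with $0<\theta<1$, and using continuity at the boundary,
we see that if $N^p$ is alternating, then so is every smaller positive power of
$N$.

The next lemma reduces lower bounds to a problem in one variable. Let
$\pi(dz)=z\Pr(\zeta\in dz)$ be the size-biased distribution of $\zeta$, a
probability measure on $(0,\infty)$. Let $\mathcal B$ be the space of $C^{d-1}$
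functions $R$ on $(0,\infty)$ for which $y^jR^{(j)}(y)$ is bounded for
$0\le j<d$. For $0<\eps<1$ and $1\le j<d$ put
\[
L_jR(y)=\frac{(-1)^{j-1}y^jR^{(j)}(y)}{c_j}-R(y),\qquad
c_j=\eps\prod_{i=1}^{j-1}(i-\eps).
\]
These operators commute with dilations and annihilate $y^\eps$.

\begin{lemma}\label{lem:test}
Let $d\ge2$. If there is a nonnegative $R\in\mathcal B$ with
$\int L_jR\,d\pi>0$ for $1\le j<d$, then $p_d(\zeta)\ge1+\eps$.
\end{lemma}

\begin{proof}
Let $N$ have a radial generator in $\R^d$ with margin $\zeta$. Put
$\Phi(y)=\int_0^yR(t)\,dt$ and $H(t)=\E\{\Phi(t\zeta)\}$. By
\eqref{eq:radial}, $H\circ N$ is alternating. The function $H$ is $C^d$ on
$(0,\infty)$, with $H'(t)=\int R(tz)\,\pi(dz)$. By assumption we can choose $M$
such that
\[
0\le H'(1)<M<(-1)^{j-1}H^{(j+1)}(1)/c_j,\qquad 1\le j<d .
\]
Then $f(t)=Mt^{1+\eps}/(1+\eps)-H(t)$ satisfies $(-1)^{j-1}f^{(j)}>0$ for
$1\le j\le d$ at $t=1$, and hence on an interval $I=(1-\delta,1+\delta)$.

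By Lemma \ref{lem:comp}, the function
$MN^{1+\eps}/(1+\eps)=f\circ N+H\circ N$ satisfies \eqref{eq:alt} for every box
that $N$ maps into $I$. By homogeneity it does so whenever
$N(\bx+\bh_J)<(1+\delta)N(\bx)$. Every box in $(0,\infty)^d$ splits into
finitely many boxes of this kind, and the remaining boxes are limits of boxes
in $(0,\infty)^d$. Thus $N^{1+\eps}$ is alternating.
\end{proof}

\begin{theorem}\label{thm:lower}
For every critical margin $\zeta$ and every $r>1$,
\[
\liminf_{d\to\infty}\frac{p_d(\zeta)-1}{\eps_\zeta(d^r)}\ge1 .
\]
\end{theorem}

We first find a test function that would work if $\pi$ were concentrated near
one. We then undo the averaging over $\pi$ by a Neumann series. The smoothing
that makes this series contract is borrowed from the usual proof of Wiener's
$1/f$ lemma.

\begin{proof}
Fix $0<\theta<1$ and put $\eps=\theta\eps_\zeta(d^r)$. We check the hypothesis
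of Lemma \ref{lem:test} for large $d$. Limits are taken as $d\to\infty$, and
all estimates are uniform in $1\le j<d$. Note that $\eps\to0$ and
$1/\eps=O(\log d)$. Write $r=1+5\delta$.

\smallskip
\emph{Step 1: a contraction.}
A finite signed measure $\mu$ on $(0,\infty)$ acts on bounded functions by
$\mu f(y)=\int f(yz)\,\mu(dz)$. Products and powers of measures denote
multiplicative convolutions. These operators preserve $\mathcal B$, and they
commute with each other and with the $L_j$.

Let $g$ be the image under $\exp$ of the uniform distribution on
$[-\ell,\ell]$. The total variation norm of $g-\pi g$ is at most
$\int\min(2,|\log z|/\ell)\,\pi(dz)$. Fix $\ell\ge1$ so that this is at most
$1/100$. Since $\int z^{-1}\pi(dz)\le1$, the integral
$I_\kappa=\int\max(1,z^{-\kappa})\,\pi(dz)$ tends to one as $\kappa\downarrow0$.
Fix $\kappa>0$ with
\[
\kappa\le\min(1/8,\delta/\ell),\qquad e^{\kappa\ell}I_\kappa\le1+1/100 .
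\]
We assume $d$ so large that $\eps\le\kappa$. Let $\pi_1$ be the restriction of
$\pi$ to $(0,d^r]$, and put
\[
\nu=g-\pi_1g,\qquad W(z)=\max(z^\eps,z^{-\kappa}).
\]
The weight $W\ge1$ is submultiplicative, and $W\le e^{\kappa\ell}$ on the
support of $g$. The functions $z^\eps\ind\{z\le d^r\}$ tend to one pointwise.
They are bounded in $L^{1/\theta}(\pi)$ by the definition of $\eps_\zeta$, and
hence uniformly integrable. Therefore $\int W\,d\pi_1\to I_\kappa$. Using
$|\nu|\le g+\pi_1g$ to bound the integral of $W-1$, we get for large $d$
\begin{equation}\label{eq:contract}
\int W\,d|\nu|\le\frac1{100}+(e^{\kappa\ell}-1)+(e^{\kappa\ell}I_\kappa-1)+o(1)\le\frac1{18}.
\end{equation}

\smallskip
\emph{Step 2: a first test function.}
Let $a=d^{-1-2\delta}$ and $b=d^{3\delta}$, so that $a^\eps$ and $b^\eps$ are
both $d^{o(1)}$. Put
\begin{align*}
R_0(y)&=(y+a)^\eps-(y+b)^\eps+(b^\eps-a^\eps/2)(1+y/b)^{-\kappa},\\
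U(y)&=\begin{cases}\max(y,a)^\eps,&y\le b,\\ b^\eps(y/b)^{-\kappa},&y\ge b.\end{cases}
\end{align*}
Then $U(yz)\le W(z)U(y)$ for all $y,z>0$. Moreover,
\begin{equation}\label{eq:R0}
U/4\le R_0\le2U .
\end{equation}
Indeed, for $y\le b$ the number $(y+a)^\eps-a^\eps/2$ lies in $[U/2,2U]$, and
it exceeds $R_0(y)$ by an amount between $0$ and
$(\eps+\kappa)b^{\eps-1}y\le U/4$. For $y\ge b$ the last term of $R_0$ lies in
$[3U/8,U]$, while $0\le(y+b)^\eps-(y+a)^\eps\le\eps by^{\eps-1}\le U/8$.

With $u=y/(y+a)$ and $v=y/(y+b)$, differentiation gives
\begin{equation}\label{eq:LR0}
L_jR_0=(y+a)^\eps u^j-(y+b)^\eps v^j-k_j(b^\eps-a^\eps/2)(1+y/b)^{-\kappa}v^j-R_0,
\end{equation}
where
\[
0<k_j=\frac\kappa\eps\prod_{i=1}^{j-1}\frac{i+\kappa}{i-\eps}
\le\frac\kappa\eps\,(ed)^{(\kappa+\eps)/(1-\eps)}=d^{\kappa+o(1)} .
\]
The first two terms of \eqref{eq:LR0} combine to
$y^\eps(u^{j-\eps}-v^{j-\eps})$. This is nonnegative and at most
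$y^\eps\min(1,db/y)\le(db)^\eps\min\{1,(db/y)^\kappa\}$. Hence
$R_0\in\mathcal B$ and
\begin{equation}\label{eq:global}
|L_jR_0|\le d^{\kappa+o(1)}\,U\qquad\text{on }(0,\infty).
\end{equation}
For $d^{-\delta}\le y\le d^\delta$ we have $1-u^j\le ja/y\le d^{-\delta}$,
$v^j\le d^{-2\delta}$ and $R_0\le(y+a)^\eps-a^\eps/2$. As $\kappa\le\delta$,
formula \eqref{eq:LR0} yields
\begin{equation}\label{eq:local}
L_jR_0\ge a^\eps/2-d^{-\delta+o(1)}\qquad\text{on }[d^{-\delta},d^\delta].
\end{equation}

\smallskip
\emph{Step 3: inversion.}
Let $m=\lfloor\delta\ell^{-1}\log d\rfloor$, so that $g^m$ is carried by
$[d^{-\delta},d^\delta]$. Define
\[
R=\sum_{n=0}^{m-1}g^{m-n}\nu^nR_0\in\mathcal B .
\]
Since $\pi_1g=g-\nu$, the sum for $\pi_1R$ telescopes to
$\pi_1R=g^mR_0-\nu^mR_0$. Next, $gU\ge e^{-\kappa\ell}U\ge U/2$. Together with
\eqref{eq:contract} this shows that $|f|\le U$ implies
\begin{equation}\label{eq:terms}
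|g^{m-n}\nu^nf|\le18^{-n}g^{m-n}U\le9^{-n}g^mU,\qquad 0\le n\le m .
\end{equation}
By \eqref{eq:R0} and \eqref{eq:terms},
$R\ge(1/4-2\sum_{n\ge1}9^{-n})\,g^mU=0$. Finally,
\[
\int L_jR\,d\pi=g^mL_jR_0(1)-\nu^mL_jR_0(1)+\int_{(d^r,\infty)}L_jR\,d\pi .
\]
The first term is at least $a^\eps/2-d^{-\delta+o(1)}$ by \eqref{eq:local}. By
\eqref{eq:global} and \eqref{eq:terms}, the second has modulus at most
$18^{-m}d^{\kappa+o(1)}\le d^{-\kappa+o(1)}$, because $\log18>2$ and
$\kappa\le\delta/\ell$. For $z>d^r$ the same two estimates give
\[
|L_jR(z)|\le d^{\kappa+o(1)}g^mU(z)\le d^{\kappa+o(1)}U(d^{r-\delta})=d^{-\kappa\delta+o(1)} .
\]
All three errors are bounded by a fixed negative power of $d$, whereas
$a^\eps/2=d^{o(1)}$. So $\int L_jR\,d\pi>0$ for all $j$ when $d$ is large, and
Lemma \ref{lem:test} gives $p_d(\zeta)\ge1+\theta\eps_\zeta(d^r)$. Since
$\theta<1$ was arbitrary, the theorem follows.
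\end{proof}

By \eqref{eq:moment}, Theorem \ref{thm:lower} and monotonicity in $d$, we have
$p_d(\zeta)>1$ for every margin and every $d$. In view of Example
\ref{ex:frechet}, the $D$-norms that have a radial generator are therefore
those of exponent greater than one. We now show how close to one the exponent
can come while the margin stays fixed.

\subsection{Sharpness of the lower bound}\label{sec:sharp}

An upper bound for $p_d(\zeta)$ cannot follow from the tail of $\zeta$ alone.

\begin{rem}
If $\zeta$ has an atom $z>0$, then $p_d(\zeta)=\infty$. To see this, assume
\eqref{eq:radial} and put $n(t)=N(\be_i+t\be_j)$ for $i\ne j$. For each $t>0$
the number $n(t)z$ is an atom of $Z_i$ or of $tZ_j$, so $n(t)$ or $n(t)/t$ lies
in a fixed countable set. If $n(1)>1$, convexity of $N$ makes both functions
strictly monotone near $t=1$, which is impossible. Thus
$\E\{\max(Z_i,Z_j)\}=1$, so $Z_i=Z_j$ almost surely and $N=\norm{\cdot}_\infty$.
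The case $\zeta=1$ is \cite[Proposition 2.13(ii)]{fs}.
\end{rem}

Our margins are scale mixtures of Fr\'echet variables. Let $q>1$, let $V>0$ be
a random variable with $\E(V^{1/q})<\infty$, and let $G_a$ denote an
independent standard gamma variable of shape $a$. Put
\begin{equation}\label{eq:zeta}
\gamma(s)=\E(e^{-sV}),\qquad \zeta=c_V(V/G_1)^{1/q},
\end{equation}
where the constant $c_V$ makes $\E(\zeta)=1$. We call a continuous,
$1$-homogeneous function $B\ge0$ on $[0,\infty)^d$ \emph{admissible} if
$B(\be_i)=1$ for all $i$ and there is a random vector $\bY$ with
$\Pr(\bY>\by)=\gamma\{B(\by)\}$ for all $\by\ge\bzero$. For example,
$\norm{\cdot}_1$ is admissible: divide independent standard exponential
variables by $V$.

\begin{lemma}\label{lem:transfer}
If $B$ is admissible, then $\bZ=c_V\bY^{-1/q}$ is a radial generator of
$N(\bx)=B(\bx^q)^{1/q}$ with margin $\zeta$. If, in addition, $B^\alpha$ is not
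alternating for some $\alpha>0$, then $p(N)\le q\alpha$.
\end{lemma}

\begin{proof}
For $t>0$, both $\Pr(\max_ix_iZ_i<t)$ and $\Pr\{N(\bx)\zeta<t\}$ equal
$\gamma[\{c_VN(\bx)/t\}^q]$. This is \eqref{eq:radial}. If $p(N)>q\alpha$, then
$N(\bx)^{q\alpha}=B(\bx^q)^\alpha$ is alternating, and so is $B^\alpha$.
\end{proof}

We obtain further admissible functions by adding to $\norm{\cdot}_1$ a narrow
bump that is visible only in the mixed derivative of order $d$. Write
\[
m_j(s)=(-s)^j\gamma^{(j)}(s)=\E\{(sV)^je^{-sV}\},\qquad
P_d(\alpha)=\prod_{i=1}^{d-1}\Bigl(1-\frac\alpha i\Bigr).
\]

\begin{lemma}\label{lem:bump}
Let $d\ge2$, $0<\alpha\le1$ and $\eta>P_d(\alpha)$. If
$m_d\ge\eta\,(d-1)!\,m_1$ on $(0,\infty)$, then there is an admissible $B$ on
$[0,\infty)^d$ such that $B^\alpha$ is not alternating.
\end{lemma}

\begin{proof}
Choose $\theta$ with $P_d(\alpha)<\theta/(d-1)!<\eta$. Let
$\bc=(1/d,\dots,1/d)$, and let $\chi\ne0$ be a smooth, compactly supported
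function on the hyperplane $\{\sum_iy_i=0\}$. Put
$\chi_1=(-1)^dD_1\cdots D_d\chi$, where $D_i$ is the derivative in the
direction $\be_i-\bc$. A directional derivative of a nonzero compactly
supported function cannot vanish identically, so $\chi_1\ne0$. After
multiplying $\chi$ by a real constant we may assume $\max\chi_1=\theta$.

With $s=\norm{\by}_1$ and a small $\delta>0$, define $B(\bzero)=0$ and
\[
B(\by)=s\Bigl\{1+\delta^d\chi\Bigl(\frac{\by/s-\bc}\delta\Bigr)\Bigr\}.
\]
Here $d$ and $\chi$ are fixed, and $O(\cdot)$ refers to $\delta\to0$, uniformly
in $\by>\bzero$. We have $B=s$ unless $\by/s=\bc+O(\delta)$; in particular
$B(\be_i)=1$. Each differentiation of the bump costs at most one factor
$\delta^{-1}$, and $\partial_i(\by/s)=(\be_i-\by/s)/s$. Consequently
\[
(-B)^{|J|-1}\partial_JB=O(\delta)+
\begin{cases}1,&|J|=1,\\ 0,&1<|J|<d,\\ -\chi_1,&|J|=d,\end{cases}
\]
where $\chi_1$ is evaluated at $(\by/s-\bc)/\delta$. For smooth $f$, Fa\`a di
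Bruno's formula now reads
\begin{equation}\label{eq:faa}
(-B)^d\,\partial_1\cdots\partial_d(f\circ B)=\sum_{j=1}^db_j\,(-B)^jf^{(j)}(B),
\end{equation}
with coefficients $b_d=1+O(\delta)$, $b_1=-\chi_1+O(\delta)$, and
$b_j=O(\delta)$ for $1<j<d$, none of which depends on $f$.

Take $f=\gamma$. Since $m_j\le m_1+m_d$ for $1\le j\le d$, the right-hand side
of \eqref{eq:faa} is at least
\[
m_d(B)\Bigl\{1-\frac{\theta}{\eta\,(d-1)!}-O(\delta)\Bigr\},
\]
which is positive for small $\delta$. Also, $\gamma\circ B$ is continuous,
equals one at $\bzero$, and tends to zero as $s\to\infty$. It is therefore the
survival function of the probability density
$(-1)^d\partial_1\cdots\partial_d(\gamma\circ B)$, and $B$ is admissible.

Now take $f(t)=-t^\alpha$. At a point where $\chi_1=\theta$, the right-hand
side of \eqref{eq:faa} equals
$\alpha B^\alpha\{(d-1)!\,P_d(\alpha)-\theta+O(\delta)\}$, which is negative
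for small $\delta$. Thus $B^\alpha$ violates \eqref{eq:alt} on small
$d$-dimensional boxes at that point.
\end{proof}

One variable $V$ can satisfy the hypothesis of Lemma \ref{lem:bump} in
infinitely many dimensions. The construction rests on the beta--gamma identity,
which also underlies the representation in \cite{mn}.

\begin{prop}\label{prop:weights}
Let $q>1$. For $j\ge1$ let $d_j\ge2$ be integers and $w_j\ge0$ be weights with
$0<w=\sum_jw_j<1$. Then there is a margin $\zeta$ such that
\[
p_d(\zeta)\le1+q\,\frac{\log(1/w_j)}{\log d_j}
\qquad\text{whenever }d\ge d_j\text{ and }w_j>0 .
\]
\end{prop}

\begin{proof}
Let $\beta_j$ have the ${\rm Beta}(1,d_j-1)$ distribution and let $\nu_j$ be
the distribution of $1/\beta_j$. Then
$\int v^{1/q}\nu_j(dv)=1/P_{d_j}(1/q)$. Put $\eta_j=w_jP_{d_j}(1/q)$ and
$\nu=\sum_j\eta_j\nu_j$. This measure has mass less than one, and
$\int v^{1/q}\nu(dv)=w$. Let $V$ have the distribution $\mu$ proportional to
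$\sum_{n\ge0}\nu^n$, the powers being multiplicative convolutions. Then
$\E(V^{1/q})<\infty$, and we define $\zeta$ by \eqref{eq:zeta}.

Fix $j$ with $w_j>0$. By monotonicity we may take $d=d_j$. Comparing densities
in $\beta_jG_d=_dG_1$ gives
$\E\{(s/\beta_j)^de^{-s/\beta_j}\}=(d-1)!\,se^{-s}$. Since
$\mu\ge\nu\mu\ge\eta_j\nu_j\mu$, it follows that $m_d\ge\eta_j(d-1)!\,m_1$.

Let $\alpha=1/q+\log(1/w_j)/\log d$. If $\alpha\le1$, then
$\sum_{i<d}1/i>\log d$ implies
\[
\frac{P_d(\alpha)}{P_d(1/q)}=\prod_{i=1}^{d-1}\Bigl(1-\frac{\alpha-1/q}{i-1/q}\Bigr)
<d^{-(\alpha-1/q)}=w_j .
\]
So $P_d(\alpha)<\eta_j$, and Lemma \ref{lem:bump} provides an admissible $B$
for which $B^\alpha$ is not alternating. If $\alpha>1$, then $B=\norm{\cdot}_1$
has this property. In both cases $p_d(\zeta)\le q\alpha$ by Lemma
\ref{lem:transfer}.
\end{proof}

To estimate moments of this margin, let $e^X$ have the size-biased distribution
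of $\zeta$. Size-biasing acts separately on independent factors, so
\begin{equation}\label{eq:sum}
X=_dS_0+S_1+\dots+S_M .
\end{equation}
Here all variables are independent, $\Pr(M=n)=(1-w)w^n$ for $n\ge0$, and
$S_0=\log c_V-q^{-1}\log G_{1-1/q}$. The variables $S_1,S_2,\dots$ are
nonnegative and identically distributed: with probability $w_j/w$ they are
drawn as $-q^{-1}\log\beta_j^*$, where $\beta_j^*$ is
${\rm Beta}(1-1/q,d_j-1)$. The moment generating function of $S_0$ is finite
near zero.

We mostly use $d_j=\lceil\exp(q^j)\rceil$. For $|s|\le(1-1/q)/2$,
\[
\E\{(\beta_j^*)^s\}=\frac{\Gamma(1-1/q+s)\,\Gamma(d_j-1/q)}{\Gamma(1-1/q)\,\Gamma(d_j-1/q+s)}=O(d_j^{-s}).
\]
With this choice of $d_j$ there are thus $\lambda>0$ and $C\ge1$, depending on
$q$ only, such that
\begin{equation}\label{eq:noise}
-q^{-1}\log\beta_j^*=q^{j-1}+\xi_j,\qquad \E(e^{\lambda|\xi_j|})\le C,\qquad j\ge1 .
\end{equation}

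\begin{theorem}\label{thm:sharp}
For every critical margin $\zeta_0$ and every $r>1$ there is a critical margin
$\zeta$ such that, for all large $d$,
\[
r^{-1}\eps_{\zeta_0}(d^r)\le p_d(\zeta)-1\le r\,\eps_{\zeta_0}(d^{1/r}),
\]
and such that the same inequalities hold with $\eps_\zeta$ in place of
$\eps_{\zeta_0}$.
\end{theorem}

\begin{proof}
Let $q=r^{1/4}$ and let $e^{X_0}$ have the size-biased distribution of
$\zeta_0$. We take the margin $\zeta$ constructed in Proposition
\ref{prop:weights} with
\[
d_j=\lceil\exp(q^j)\rceil,\qquad w_j=\frac1{6C}\Pr(q^{j-1}<X_0\le q^j).
\]
We shall prove that $\zeta$ is critical and that, for large $d$ and $t$,
\begin{equation}\label{eq:two}
p_d(\zeta)-1\le q^2\eps_{\zeta_0}(d^{1/q}),\qquad
\eps_{\zeta_0}(t^{q^3})\le\eps_\zeta(t).
\end{equation}
Both upper bounds follow from \eqref{eq:two} and the monotonicity of
$\eps_{\zeta_0}$. Theorem \ref{thm:lower} gives
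$p_d(\zeta)-1\ge r^{-1}\eps_\zeta(d^q)$ for large $d$, and both lower bounds
follow in the same way.

For the first inequality in \eqref{eq:two}, put $\eps=\{p_d(\zeta)-1\}/q^2$.
This is positive, nonincreasing in $d$, and finite for large $d$. Proposition
\ref{prop:weights} shows that
\[
w_j\le\exp(-\eps q^{j+1})\qquad\text{whenever }q^j\le\log d .
\]
If $\eps$ had a positive limit, $X_0$ would have a finite exponential moment of
positive order, although $\zeta_0$ is critical. Hence $\eps\to0$, and $\zeta$
is critical by \eqref{eq:moment}. For $L\ge1$ and large $d$,
\begin{align*}
\E(e^{\eps X_0};\,X_0\le q^{-1}\log d)
&\le\E(e^{\eps X_0};\,\eps X_0\le L)+6C\sum_{j:\,L/\eps<q^j\le\log d}w_je^{\eps q^j}\\
&\le\E(e^{\eps X_0};\,\eps X_0\le L)+6C\sum_{i\ge0}\exp\{-(q-1)Lq^i\}.
\end{align*}
Fix $L$ so that the last term is at most $1/2$. The term before it tends to one
by bounded convergence. Thus $\eps\le\eps_{\zeta_0}(d^{1/q})$ for large $d$.

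For the second inequality, put $\tau=\log t$ and now let
$\eps=\eps_{\zeta_0}(t^{q^3})$, which tends to zero. If the sum in
\eqref{eq:sum} is at most $\tau$, then either $S_0<-(q-1)\tau$, or
$S_i\le q\tau$ for $1\le i\le M$. Therefore
\begin{equation}\label{eq:geom}
\E(e^{\eps X};\,X\le\tau)\le e^{\eps\tau}\Pr\{S_0<-(q-1)\tau\}
+\E(e^{\eps S_0})\sum_{n\ge0}K^n,
\end{equation}
where $K=w\,\E(e^{\eps S_1};\,S_1\le q\tau)$. Separating the indices with
$q^j\le q^3\tau$ from the others and using \eqref{eq:noise}, we find
\begin{align*}
K&\le C\sum_{j:\,q^j\le q^3\tau}w_j\exp(\eps q^{j-1})
+e^{\eps q\tau}\sup_j\Pr\{\xi_j<-(q^2-q)\tau\}\\
&\le\tfrac16\,\E(e^{\eps X_0};\,X_0\le q^3\tau)+o(1)\le\tfrac13+o(1).
\end{align*}
The first term on the right of \eqref{eq:geom} tends to zero, and
$\E(e^{\eps S_0})\to1$. So the left-hand side is at most $3/2+o(1)$, and
$\eps\le\eps_\zeta(t)$ for large $t$.
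\end{proof}

These results give the optimal constant under moment conditions weaker than any
power. Call $\rho:[0,\infty)\to[0,\infty)$ a \emph{gauge} if it is concave and
unbounded and $\rho(t)=o(t)$ as $t\to\infty$. A gauge is increasing and
subadditive. Let $\mathcal M_\rho$ be the set of margins with
$\E[\zeta\exp\{\rho(\log_+\zeta)\}]<\infty$.

\begin{cor}\label{cor:gauge}
Let $\rho$ be a gauge.
\begin{enumerate}
\item[(i)] Every $\zeta\in\mathcal M_\rho$ satisfies
\[
\liminf_{d\to\infty}\ \{p_d(\zeta)-1\}\frac{\log d}{\rho(\log d)}\ge1 .
\]
\item[(ii)] If $\rho(t)/\log\log t\to\infty$, then for every $r>1$ some
$\zeta\in\mathcal M_\rho$ satisfies
\[
\limsup_{d\to\infty}\ \{p_d(\zeta)-1\}\frac{\log d}{\rho(\log d)}\le r .
\]
\end{enumerate}
\end{cor}

\begin{proof}
(i) By \eqref{eq:moment} we may assume that $\zeta$ is critical. Let
$\eps=\rho(\log t)/\log t$, which tends to zero. Concavity gives
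$\zeta^\eps\le\exp\{\rho(\log_+\zeta)\}$ on $\{\zeta\le t\}$, so
$\E(\zeta^{1+\eps};\,\zeta\le t)\to1$ by dominated convergence. Hence
$\eps_\zeta(d^r)\ge\rho(\log d)/(r\log d)$ for large $d$. Apply Theorem
\ref{thm:lower} and let $r\downarrow1$.

(ii) Use Proposition \ref{prop:weights} with $q=\sqrt r$,
$d_j=\lceil\exp(q^j)\rceil$ and $w_j=cj^{-2}e^{-\rho(q^j)}$. By
\eqref{eq:noise} and subadditivity,
$w\,\E\{e^{\rho(S_1)}\}\le2c\sup_j\E\{e^{\rho(|\xi_j|)}\}$, which is less than
one for small $c>0$. Then \eqref{eq:sum} shows that
$\E\{e^{\rho(|X|)}\}<\infty$, so $\zeta\in\mathcal M_\rho$. For large $d$, let
$j$ be the largest index with $q^j\le\log d$. Then
\[
\{p_d(\zeta)-1\}\log d\le q^2\{\rho(\log d)+2\log j+\log(1/c)\},
\]
and $\log j=O(\log\log\log d)=o\{\rho(\log d)\}$.
\end{proof}

The gauge $\rho(t)=A\log(1+t)$ gives \eqref{eq:llogl} and the optimality of
$A$. The gauge $\rho(t)=t^\beta$, $0<\beta<1$, gives the rate
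$(\log d)^{\beta-1}$ with optimal constant one. With nothing but a first moment
the threshold is $1/\log d$.

\begin{cor}
Every margin satisfies $\{p_d(\zeta)-1\}\log d\to\infty$. For every sequence
$a_d\to\infty$ there is a margin with $\{p_d(\zeta)-1\}\log d\le a_d$ for
infinitely many $d$.
\end{cor}

\begin{proof}
For fixed $L>0$, dominated convergence gives
$\E(\zeta^{1+L/\log t};\,\zeta\le t)\to1$. So $\eps_\zeta(t)\log t\to\infty$,
and the first claim follows from Theorem \ref{thm:lower} and \eqref{eq:moment}.
For the second, apply Proposition \ref{prop:weights} with $q=2$, $w_j=3^{-j}$
and increasing $d_j$ such that $a_{d_j}\ge2j\log3$.
\end{proof}

\subsection{An exchangeable sequence with exponent one}\label{sec:infinite}

The norms constructed so far are chosen separately in each dimension. This
leaves open whether one infinite sequence, all of whose initial segments are
radial generators, must keep its exponents away from one. It need not, even if
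it is exchangeable and satisfies the moment condition of a prescribed gauge.

\begin{theorem}\label{thm:infinite}
For every gauge $\rho$ there are a margin $\zeta\in\mathcal M_\rho$ and an
exchangeable sequence $Z_1,Z_2,\dots$ such that each $(Z_1,\dots,Z_d)$ is a
radial generator with margin $\zeta$, while the corresponding $D$-norms $N_d$
satisfy $p(N_d)\to1$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:transfer}, with $q=2$, to a function $B$ of
$\norm{\by}_1$ and $\norm{\by}_\infty$. In this proof $*$ denotes additive
convolution on $[0,\infty)$, and a hat denotes the Laplace transform.

\smallskip
\emph{Step 1: construction.}
Put $\rho_1(t)=\rho(t)+2\log(1+t)$. Let $V$ have the density $k(v)/v$, where
$k$ vanishes on $(0,1)$ and is proportional to
$v^{-1/2}\exp\{-\rho_1(\log v)\}$ on $[1,\infty)$. Then
$\E\{V^{1/2}e^{\rho(\log V)}\}<\infty$. As $\rho$ is subadditive and $o(t)$,
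the margin \eqref{eq:zeta} belongs to $\mathcal M_\rho$. Subadditivity of
$\rho_1$ gives, for $v>0$ and $0<u\le1$,
\begin{equation}\label{eq:dilation}
k(uv)\le\Lambda(u)k(v),\qquad \Lambda(u)=u^{-1/2}\exp[\rho_1\{\log(1/u)\}].
\end{equation}
The function $\Lambda\ge1$ is decreasing, and $\Lambda(u)=u^{-1/2+o(1)}$ as
$u\to0$.

For $j\ge1$ let $\delta_j=2^{-j}$, let $\omega_j$ be the uniform distribution
on $[1,1+\delta_j]$, and put
\[
A_j=\frac1{\delta_j}\int_0^{\delta_j}\Lambda(u/4)\,du=\delta_j^{-1/2+o(1)},
\qquad \omega=\sum_{j\ge1}\frac{\omega_j}{20j^2A_j}.
\]
The measure $\omega$ is carried by $[1,2]$ and has mass $\eta<1$. For every
$v>0$ we have $\int_{y<v}\Lambda(1-y/v)\,\omega_j(dy)\le A_j$: use
$1-y/v\ge(v-y)/4$ if $v\le4$, and $1-y/v\ge1/2$ if $v>4$. Hence
\begin{equation}\label{eq:potential}
\int_{y<v}\Lambda(1-y/v)\,\omega(dy)\le\frac1{10}<e^{-2},\qquad v>0 .
\end{equation}
Let $\mu$ be the image of $\omega(dy)\,du$, $0<u<1$, under $(y,u)\mapsto y/u$.
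It has mass $\eta$ and density $v^{-2}\int_{y\le v}y\,\omega(dy)\le\eta$. For
$s,m>0$ define
\[
b(s,m)=s+m-\int_0^m\hat\omega(s/u)\,du=s+m-m\,\hat\mu(s/m).
\]
This function is smooth and $1$-homogeneous. It lies between $s+(1-\eta)m$ and
$s+m$, and $\partial_mb=1-\hat\omega(s/m)$.

Let $K$ be either $k$ or $v\mapsto v^{-\alpha}$ with $1/2<\alpha<1$. For fixed
$m$ put
\[
h_n(v)=K(v/m)\,v^ne^{-v},\qquad f=\sum_{n\ge0}\frac{\mu^{*n}*h_n}{n!},\qquad
\sigma_m=f-\omega*f .
\]
The function $f$ is integrable, with integral
$\int K(v/m)e^{-(1-\eta)v}\,dv$. Substituting $v/m$ for $v$ and expanding
$\exp\{v\hat\mu(s/m)\}$ in its power series, we obtain
\begin{equation}\label{eq:laplace}
\partial_mb(s,m)\int_0^\infty K(v)e^{-vb(s,m)}\,dv=\frac1m\,\hat\sigma_m(s/m).
\end{equation}

\smallskip
\emph{Step 2: the sequence.}
Take $K=k$. The left-hand side of \eqref{eq:laplace} is then
$-\partial_m\gamma\{b(s,m)\}$. By \eqref{eq:dilation},
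$h_n(v-y)\le e^2\Lambda(1-y/v)h_n(v)$ for $1\le y\le2$ and $y<v$. So
\eqref{eq:potential} gives $\omega*h_n\le h_n$ for all $n$, and $\sigma_m\ge0$.
Integrating \eqref{eq:laplace} in $m$ yields
\[
\gamma\{b(s,m)\}=\int_m^\infty\!\!\int_0^\infty e^{-sv}\sigma_t(tv)\,dv\,dt .
\]
Letting $s,m\to0$ shows that $(v,t)\mapsto\sigma_t(tv)$ is the density of a
pair $(\Theta,T)$ of positive random variables. Let $E_1,E_2,\dots$ be
independent standard exponential variables, independent of this pair, and put
$Y_i=b(1,1)\min(E_i/\Theta,T)$. This sequence is exchangeable. In every
dimension, for $\by\ne\bzero$,
\[
\Pr(\bY>\by)=\gamma\{B(\by)\},\qquad
B(\by)=\frac{b(\norm{\by}_1,\norm{\by}_\infty)}{b(1,1)} .
\]
With $B(\bzero)=0$, the function $B$ is thus admissible. By Lemma
\ref{lem:transfer}, the variables $Z_i=c_VY_i^{-1/2}$ form radial generators
with margin $\zeta$.

\smallskip
\emph{Step 3: the exponents.}
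Fix $1/2<\alpha<1$, and now take $K(v)=v^{-\alpha}$ and $m=1$. By
\eqref{eq:laplace}, $\partial_m(b^\alpha)(s,1)$ is a positive multiple of
$\hat\sigma_1(s)$. For $n\ge1$ the density of $\mu^{*n}$ is at most $\eta^n$,
so
\[
0\le f-h_0\le\sum_{n\ge1}\eta^n\,\Gamma(n+1-\alpha)/n!<\infty .
\]
Thus $f$ is bounded on $[1,2]$, and $\int_1^{1+2\delta_j}f=O(\delta_j)$. On the
other hand,
\[
\int_1^{1+2\delta_j}\omega*f\ge\frac1{20j^2A_j}\int_0^{\delta_j}v^{-\alpha}e^{-v}\,dv
=\delta_j^{3/2-\alpha+o(1)},
\]
and $3/2-\alpha<1$. Therefore $\sigma_1<0$ on a subset of $(1,2)$ of positive
measure.

The Post--Widder formula \cite[Chapter VII, \S6]{widder} states that, for an
integrable function $\sigma$ and almost every $v>0$,
\[
\frac{(-1)^n}{n!}\Bigl(\frac nv\Bigr)^{n+1}\hat\sigma^{(n)}(n/v)\to\sigma(v)
\qquad\text{as }n\to\infty .
\]
We can thus choose $v\in(1,2)$ and $n\ge4$ such that $z=n/v\in(2,n)$ and the
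function $F=(-\partial_s)^n(b^\alpha)$ satisfies $\partial_mF(z,1)<0$.

Suppose that $B^\alpha$ were alternating in dimension $n+2$. Apply
\eqref{eq:alt} with $J=\{1,\dots,n+2\}$ at the point with $y_1=y_2=1$ and
$y_3=\dots=y_{n+2}=(z-2)/n\in(0,1)$. Let the first two increments equal $h>0$,
divide by the other increments, and let these tend to zero. This gives
\[
0\le-F(z,1)+2F(z+h,1+h)-F(z+2h,1+h)=h\,\partial_mF(z,1)+O(h^2),
\]
which is false for small $h$. So $B^\alpha$ is not alternating in any dimension
$d\ge n+2$, and $p(N_d)\le2\alpha$ there by Lemma \ref{lem:transfer}. Letting
$\alpha\downarrow1/2$ completes the proof.
\end{proof}

\begin{rem}
The standard way to obtain an exchangeable sequence with norm-dependent
distribution functions is to multiply an exchangeable max-stable sequence with
Fr\'echet margins by an independent nonnegative variable; see Mai
\cite[Remark 5.8]{mai} for the corresponding Archimax copulas. The sequence of
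Theorem \ref{thm:infinite} is not of this form. If it were, integrability would
force the Fr\'echet index $p$ to exceed one, and we would have $p(N_d)\ge p$
for all $d$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{cfgn} A. Charpentier, A.-L. Foug\`eres, C. Genest and
J.~G. Ne\v{s}lehov\'a, Multivariate Archimax copulas,
\emph{J. Multivariate Anal.} 126 (2014), 118--136.

\bibitem{eaton} M.~L. Eaton, On the projections of isotropic distributions,
\emph{Ann. Statist.} 9 (1981), 391--400.

\bibitem{falk} M. Falk, \emph{Multivariate Extreme Value Theory and D-Norms},
Springer, 2019.

\bibitem{fs} M. Falk and G. Stupfler, An offspring of multivariate extreme
value theory: the max-characteristic function,
\emph{J. Multivariate Anal.} 154 (2017), 85--95; arXiv:1603.02575.

\bibitem{fnr} A.-L. Foug\`eres, J.~P. Nolan and H. Rootz\'en, Models for
dependent extremes using stable mixtures,
\emph{Scand. J. Stat.} 36 (2009), 42--59.

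\bibitem{hhms} K. Herrmann, M. Hofert, M. Mailhot and N. Sadr, Morillas-type
transformations of copulas and stable tail dependence functions,
arXiv:2607.19079.

\bibitem{kold} A. Koldobsky, Positive definite functions and multidimensional
versions of random variables, arXiv:0903.1433.

\bibitem{mai} J.-F. Mai, The infinite extendibility problem for exchangeable
real-valued random vectors, \emph{Probab. Surv.} 17 (2020), 677--753;
arXiv:1907.04054.

\bibitem{mw} J.-F. Mai and R. Wang, Stochastic decomposition for $\ell_p$-norm
symmetric survival functions on the positive orthant,
\emph{J. Multivariate Anal.} 184 (2021); arXiv:2011.13302.

\bibitem{mn} A.~J. McNeil and J. Ne\v{s}lehov\'a, Multivariate Archimedean
copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions,
\emph{Ann. Statist.} 37 (2009), 3059--3097.

\bibitem{molch} I. Molchanov, Convex geometry of max-stable distributions,
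\emph{Extremes} 11 (2008), 235--259.

\bibitem{mor} P.~M. Morillas, A method to obtain new copulas from a given one,
\emph{Metrika} 61 (2005), 169--184.

\bibitem{ressel} P. Ressel, Homogeneous distributions---and a spectral
representation of classical mean values and stable tail dependence functions,
\emph{J. Multivariate Anal.} 117 (2013), 246--256.

\bibitem{ros} H.~P. Rosenthal, On subspaces of $L^p$,
\emph{Ann. of Math.} 97 (1973), 344--373.

\bibitem{widder} D.~V. Widder, \emph{The Laplace Transform},
Princeton University Press, 1941.

\end{thebibliography}

\end{document}
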